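# Stochastic Approximation with One Dykstra Sweep per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic approximation (SA) on an intersection of convex sets when the projection is replaced by one sweep of Dykstra's algorithm, with the correction terms carried from step to step. The relevant limit is the lazy projection ODE, and the Robbins–Monro conditions do not guarantee it. For nonincreasing Robbins–Monro step-sizes and bounded iterates, the ODE approximation holds for all families of sets whose relative interiors meet if and only if $a_k(a_0+\dots+a_{k-1})^2\to0$. For $a_k=(k+1)^{-\alpha}$ this means $\alpha>2/3$. The restriction disappears for polyhedra, for correlation matrices, and when the corrections are slightly discounted. Strictly monotone problems are solved with any of these Robbins–Monro step-sizes.

## 1 Introduction

The Robbins–Monro scheme [16] looks for a zero of a vector field $H$ using noisy evaluations. Under a closed convex constraint $S$ one usually runs
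$$x_{k+1}=P\big(x_k+a_k(H(x_k)+M_{k+1})\big),\qquad \sum_k a_k=\infty,\quad\sum_k a_k^2<\infty,$$
where $P$ is the projection onto $S$ and $\{M_k\}$ is martingale difference noise. The limiting dynamics is the projected ODE $\dot x\in H(x)-N_S(x)$.

Often $S=C_1\cap\dots\cap C_m$ and only the projections onto the $C_i$ are cheap. Shah [19, Section 3] proposes replacing $P$ by one application of a map whose iterates converge to $P$. For correlation matrices and polyhedra, the map suggested there is one sweep of the Boyle–Dykstra–Han algorithm [6, 12]. A sweep, however, acts on a point together with $m$ correction vectors. If these are reset at every step, what remains is cyclic projection, whose limit is in general not the nearest point. If they are kept, the scheme has a memory and falls outside the analysis of [19]. We ask what the scheme does when the corrections are kept, and for which step-sizes one sweep per step is enough.

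Our main contribution is an exact answer for nonincreasing step-sizes. Put $t_k=\sum_{j<k}a_j$. The sum $y_k$ of the iterate and the corrections accumulates all past increments, so the candidate limit is
$$\dot y=H(P(y)),\qquad x=P(y).$$
This is the ODE of lazy projection, or dual averaging [24, 14, 10, 9]. We show that it describes the scheme, for all convex sets whose relative interiors meet, exactly when
$$a_kt_k^2\to0$$
(Theorems 5 and 8). One example, built from two circular cones and a cubic vector field, proves necessity for all step-size sequences at once. For each exponent $\alpha\in(1/2,2/3)$, a variant of the example has limit points that are not equilibria, although the scheme with exact lazy projections converges to an equilibrium.

We also examine what the threshold depends on. It is absent for the two families considered in [19], polyhedra and correlation matrices (Theorem 7). If the relative interiors need not meet, no step-size sequence works for all sets (Proposition 10). For strictly monotone problems the last iterate converges on both sides of the threshold (Theorem 6).

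The closest earlier work is that of Shah and Borkar [20], who run a damped, distributed form of Dykstra's algorithm on a fast time scale. There the point being projected stays bounded and can be treated as frozen. Here it typically goes to infinity at rate $t_k$, and this creates the threshold. The convergence rates in [8, 22] concern a fixed input, and even then the algorithm can stall for a long time [3]. Wang and Bertsekas [21] treat strongly monotone problems by incremental projections without corrections. In the entropic setting, with marginal constraints, Ballu and Berthet [1] combine single Sinkhorn steps with gradient steps, and Chizat [7] characterizes the concave annealing schedules that work for a linear cost. Our starting point is the interpretation of Dykstra's algorithm as dual coordinate descent, due to Han [12] and Gaffke and Mathar [11].

Section 2 defines the scheme and proves the general convergence results. Section 3 treats particular constraint sets and proves sharpness. Section 4 lists open questions.

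We end this section with notation and two standard results. The sets $C_1,\dots,C_m$ are closed and convex in a Euclidean space, with nonempty intersection $S$. We write $P_i$, $\sigma_i$ and $N_{C_i}$ for the projection, support function and normal cone of $C_i$. An *equilibrium* is a point $x\in S$ with $H(x)\in N_S(x)$. The letters $c,C$ denote positive constants that may change from line to line.

**(F1)** Suppose the relative interiors of the $C_i$ have a common point. Then $N_S=\sum_iN_{C_i}$ on $S$ [18, Corollary 23.8.1]. On every bounded set, $d(x,S)\le C\max_i d(x,C_i)$ for some $C$ [2].

**(F2)** (Robbins–Siegmund [17].) Let $V_k,A_k,B_k,D_k$ be nonnegative and adapted, with $\mathbb E[V_{k+1}|\mathcal F_k]\le(1+A_k)V_k+B_k-D_k$ and $\sum_k(A_k+B_k)<\infty$ a.s. Then a.s. $V_k$ converges and $\sum_kD_k<\infty$.

## 2 Stochastic Approximation with Dykstra Corrections

Start from a point $x_0$ and corrections $p_0^1=\dots=p_0^m=0$. Put $u_k=a_k(H(x_k)+M_{k+1})$. One step of the scheme is
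$$\begin{aligned}
x_{k+1}^0&=x_k+u_k,\\
x_{k+1}^i&=P_i\big(x_{k+1}^{i-1}+(1-\gamma a_k)p_k^i\big),\\
p_{k+1}^i&=(1-\gamma a_k)p_k^i+x_{k+1}^{i-1}-x_{k+1}^i\qquad(i=1,\dots,m),\\
x_{k+1}&=x_{k+1}^m.
\end{aligned}\tag{1}$$
The constant $\gamma\in[0,1/a_0]$ is an optional discount rate. The case of main interest is $\gamma=0$, in which each increment is followed by one ordinary Dykstra sweep.

The point $y_k=x_k+\sum_ip_k^i$ satisfies
$$y_{k+1}=y_k+a_k\big(H(x_k)-\gamma(y_k-x_k)+M_{k+1}\big).\tag{2}$$
Replacing $x_k$ by $P(y_k)$ in (2) gives what we call the *exact scheme*. Its ODE is
$$\dot y=F(y)\doteq H(P(y))-\gamma\,(y-P(y)).\tag{3}$$
For $\gamma>0$ the exact scheme is a normal map method, as in [15]. Let $Y^k$ be the solution of (3) with $Y^k(t_k)=y_k$, and put $\Delta_k=x_k-P(y_k)$.

**Definition 1.** The scheme (1) *tracks* the ODE (3) if, almost surely,

(a) $\Delta_k\to0$, and

(b) for every $T>0$, $\ \max\{\|y_l-Y^k(t_l)\|:\ t_k\le t_l\le t_k+T\}\to0$ as $k\to\infty$.

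We use the following assumptions.

**(A1)** $H$ is Lipschitz.

**(A2)** The $a_k$ are positive and nonincreasing, $\sum_ka_k=\infty$ and $\sum_ka_k^2<\infty$.

**(A3)** With $\mathcal F_k=\sigma(x_0,M_j,\ j\le k)$, we have $\mathbb E[M_{k+1}|\mathcal F_k]=0$ and $\sup_k\mathbb E[\|M_{k+1}\|^2|\mathcal F_k]<\infty$ a.s.

**(A4)** $\sup_k\|x_k\|<\infty$ a.s.

**(A5)** The relative interiors of $C_1,\dots,C_m$ have a common point.

**Remark 2.** Condition (A4) is automatic if $C_m$ is bounded. It says nothing about $y_k$. Indeed, if $\gamma=0$ and $x_k\to x^*$, then $y_k/t_k\to H(x^*)$, which is typically nonzero at a boundary equilibrium.

### 2.1 Convergence Analysis

We first record some consequences of the assumptions. For $k>J$, (A2) gives $a_kt_k\le a_kt_J+\sum_{j\ge J}a_j^2$. Hence
$$a_kt_k\to0.\tag{4}$$
By (A2), (A3) and the martingale convergence theorem, the series
$$\sum a_kM_{k+1},\qquad\sum a_k^2\|M_{k+1}\|^2,\qquad\sum a_k\big(\|M_{k+1}\|-\mathbb E[\|M_{k+1}\|\,|\mathcal F_k]\big)$$
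converge a.s. So under (A1)–(A4), on almost every path there are $K<\infty$ and real numbers $\nu_k$ such that
$$\|u_k\|\le Ka_k+\nu_k,\qquad\sum\nu_k\ \text{converges},\qquad\sum\|u_k\|^2<\infty.\tag{5}$$
By (2), the sequence $\tilde y_k=y_k+\sum_{j\ge k}a_jM_{j+1}$ satisfies $\tilde y_{k+1}=(1-\gamma a_k)\tilde y_k+O(a_k)$. Therefore
$$R_k\doteq1+\|y_k\|=\begin{cases}O(t_k),&\gamma=0,\\O(1),&\gamma>0.\end{cases}\tag{6}$$

For $k\ge1$ define the *residual* $e_k\ge0$ by $e_k^2=\sum_i\|x_k^i-x_k^{i-1}\|^2$. From (1),
$$p_k^i\in N_{C_i}(x_k^i),\qquad\|x_k^i-x_k\|\le\sqrt m\,e_k,\qquad\|p_k^i-(1-\gamma a_{k-1})p_{k-1}^i\|\le e_k.\tag{7}$$
In particular $\sigma_i(p_k^i)=\langle p_k^i,x_k^i\rangle$. For $q\in S$ let
$$L_k(q)=\tfrac12\|x_k-q\|^2+\sum_i\big(\sigma_i(p_k^i)-\langle p_k^i,q\rangle\big).$$
Every term of the sum is nonnegative. The difference $L_k(q)-\frac12\|y_k-q\|^2$ does not depend on $q$, so $L_k$ is minimized over $S$ at $P(y_k)$. The minimum is the duality gap for the problem of projecting $y_k$. We set
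$$g_k=\sqrt{2L_k(P(y_k))},\qquad\text{so that}\quad g_k\ge\|\Delta_k\|.$$
The next lemma is the classical descent property of Dykstra's algorithm [6, 11], with a moving input.

**Lemma 3.** *For all $k\ge0$ and $q\in S$,*
$$L_{k+1}(q)+\tfrac12e_{k+1}^2\le L_k(q)+\langle x_k-q,u_k\rangle+\tfrac12\|u_k\|^2,\tag{8}$$
$$g_{k+1}^2+e_{k+1}^2\le g_k^2+2\langle\Delta_k,u_k\rangle+\|u_k\|^2\le(g_k+\|u_k\|)^2.\tag{9}$$

*Proof.* Adding $u_k$ to $x_k$ changes $L_k(q)$ by $\langle x_k-q,u_k\rangle+\frac12\|u_k\|^2$. Discounting multiplies nonnegative terms by $1-\gamma a_k$, so it does not increase $L_k(q)$. The $i$th projection replaces a pair $(x,p)$ by $(x',p')$, where $x+p=x'+p'$ and $p'\in N_{C_i}(x')$. Since $\sigma_i(p)\ge\langle p,x'\rangle$,
$$\begin{aligned}
\tfrac12\|x-q\|^2+\sigma_i(p)-\langle p,q\rangle&\ge\tfrac12\|x-q\|^2+\langle p,x'-q\rangle\\
&=\tfrac12\|x-x'\|^2+\tfrac12\|x'-q\|^2+\langle p',x'-q\rangle.
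\end{aligned}$$
The last term equals $\sigma_i(p')-\langle p',q\rangle$. Summing over $i$ gives (8). For (9), take $q=P(y_k)$ and use $g_{k+1}^2\le2L_{k+1}(q)$. ∎

**Lemma 4.** *Assume (A1)–(A4).*

*(i) Property (a) of Definition 1 implies property (b).*

*(ii) Let $\theta\in\{1,2\}$. Suppose that on almost every path $a_kR_{k+1}^\theta\to0$ and, for some $c>0$,*
$$e_k^2\ge c\min\{1,\ (g_k^2/R_k)^\theta\}\qquad(k\ge1).\tag{10}$$
*Then (a) holds.*

*Proof.* (i) By (2) and (a), $y_{k+1}=y_k+a_k(F(y_k)+M_{k+1}+o(1))$. The field $F$ is globally Lipschitz. The sequence $F(y_k)$ is bounded, by (a), (A4) and (6). By Gronwall's inequality, the speed of $Y^k$ on $[t_k,t_k+T]$ is bounded uniformly in $k$. Thus for $t_l$ in this interval,
$$\|y_l-Y^k(t_l)\|\le C\sum_{j=k}^{l-1}a_j\|y_j-Y^k(t_j)\|+\Big\|\sum_{j=k}^{l-1}a_jM_{j+1}\Big\|+C\sum_{j\ge k}a_j^2+o(1).$$
The last three terms tend to zero uniformly in $l$. The discrete Gronwall inequality gives (b), as in [5, Chapter 2].

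(ii) By (9) and (5), $g_k=O(t_k)$. So $a_kg_{k+1}\to0$ by (4). We may take $c\le1$, and then the right side of (10) is at most $g_k^2$. We use the inequality $\sqrt{g^2+r}\ge g+r/(3g)$, valid for $g>0$ and $0\le r\le g^2$.

Fix $\epsilon>0$. Whenever $g_{k+1}\ge\epsilon$, (9) and (10) give
$$g_{k+1}\le g_k+\|u_k\|-\frac c3\min\Big\{\frac1{g_{k+1}},\ \frac{\epsilon^{2\theta-1}}{R_{k+1}^\theta}\Big\}.$$
For large $k$ the subtracted term exceeds $(K+1)a_k$. By (5),
$$g_{k+1}\ge\epsilon\ \Longrightarrow\ g_{k+1}\le g_k+\nu_k-a_k.$$
Since $\sum a_k=\infty$, we have $g_j<\epsilon$ infinitely often. For large $l$, let $j\le l$ be the last such index. Then $g_l\le\epsilon+\sum_{k=j}^{l-1}\nu_k=\epsilon+o(1)$. Hence $g_k\to0$, and so $\Delta_k\to0$. ∎

**Theorem 5.** *Assume (A1)–(A5). If $a_kt_k^2\to0$, or if $\gamma>0$, then the scheme (1) tracks the ODE (3).*

*Proof.* In either case $a_kR_{k+1}^2\to0$ by (6). By Lemma 4 it suffices to prove (10) with $\theta=2$ on a path where $x_k$ is bounded. Bounds of a gap by a residual are standard in coordinate descent [4]. What matters here is the dependence on $R_k$.

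Translate a common relative interior point to the origin. This changes $R_k$ by a bounded factor. Choose $r>0$ so that each $C_i$ contains the ball of radius $r$ about the origin in its own linear span. Put
$$q=P(x_k),\qquad\delta=\max_i\|x_k^i-q\|,\qquad Q=\sum_i\langle p_k^i,x_k^i-q\rangle\ge0.$$
By (F1) and (7), $\delta\le Ce_k$. Also $\frac12g_k^2\le L_k(q)\le\frac12\delta^2+Q$.

If $\delta>r/2$, then $e_k\ge c$. If $\delta=0$, then $g_k=0$. So let $0<\delta\le r/2$. The point $(r/\delta)(x_k^i-q)$ lies in $C_i$, and therefore
$$\frac r\delta\,Q\le\sum_i\sigma_i(p_k^i)=Q+\langle y_k-x_k,q\rangle.$$
It follows that $Q\le(2\delta/r)\|y_k-x_k\|\,\|q\|\le CR_k\delta$. Hence $g_k^2\le CR_ke_k$, which proves (10). ∎

The next result does not rely on tracking. It covers $H=-\nabla\Psi$ for a strictly convex $\Psi$ that has a Lipschitz gradient and attains its minimum on $S$. Stability is part of the conclusion.

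**Theorem 6.** *Assume (A1)–(A3) and (A5). Let $x^*$ be an equilibrium such that*
$$\psi(x)\doteq-\langle H(x)-H(x^*),x-x^*\rangle>0\qquad\text{for all }x\ne x^*.$$
*Then $x_k\to x^*$ a.s.*

*Proof.* By (F1), $H(x^*)=\sum_in_i$ with $n_i\in N_{C_i}(x^*)$. So for $k\ge1$,
$$\langle H(x^*),x_k-x^*\rangle\le\sum_i\langle n_i,x_k-x_k^i\rangle\le Ce_k.$$
Write $L_k=L_k(x^*)$ and $V_k=L_k+\frac12e_k^2$. We have $\|H(x_k)\|^2\le C(1+L_k)$ and $Ca_ke_k\le\frac14e_k^2+C^2a_k^2$. Thus (8) yields
$$\mathbb E[V_{k+1}|\mathcal F_k]\le(1+Ca_k^2)V_k+a_k^2\big(C+\mathbb E[\|M_{k+1}\|^2|\mathcal F_k]\big)-a_k\psi(x_k)-\tfrac14e_k^2.$$
By (F2), almost surely
$$L_k\ \text{converges}\qquad\text{and}\qquad\sum_k\big(a_k\psi(x_k)+e_k^2\big)<\infty.\tag{11}$$
In particular (A4) holds, and hence so do (5) and (6).

This does not yet give convergence, because the limit of $L_k$ may be positive and we have no $O(a_k)$ bound on the steps of $x_k$. We compare each $k$ with a suitable later index.

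*Claim.* There is $l=l(k)>k$ such that $t_l-t_k$ is bounded, $x_l\to x^*$ and $(l-k)e_l^2\to0$.

For large $k$ choose $W=\{k+1,\dots,k'\}$ with $1\le\sum_{j\in W}a_j\le2$. Since the step-sizes do not increase, $(j-k)a_j\le2$ on $W$. So
$$\sum_{j\in W}a_j\big(\psi(x_j)+(j-k)e_j^2\big)\le\sum_{j>k}\big(a_j\psi(x_j)+2e_j^2\big)\to0.$$
Let $l$ minimize $\psi(x_j)+(j-k)e_j^2$ over $W$. The claim follows, since $\psi$ is continuous and the iterates are bounded.

Now put $\rho=\prod_{j=k}^{l-1}(1-\gamma a_j)$ and $d^i=p_l^i-\rho p_k^i$. By (7), (11) and Cauchy–Schwarz,
$$\|d^i\|\le\sum_{j=k+1}^le_j\le C\sqrt{l-k}.$$
The sum $\sum_id^i=(y_l-x_l)-\rho(y_k-x_k)$ is bounded. For $\gamma>0$ this follows from (6), and for $\gamma=0$ from (2) and (5). Since $0\le\rho\le1$ and $x_l^i\in C_i$,
$$L_k\ge\tfrac12\|x_k-x^*\|^2+\rho\sum_i\langle p_k^i,x_l^i-x^*\rangle.$$
Subtracting $L_l=\frac12\|x_l-x^*\|^2+\sum_i\langle p_l^i,x_l^i-x^*\rangle$ gives
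$$\tfrac12\|x_k-x^*\|^2\le(L_k-L_l)+\tfrac12\|x_l-x^*\|^2+\Big\langle\sum_id^i,\,x_l-x^*\Big\rangle+\sum_i\langle d^i,x_l^i-x_l\rangle.$$
The last sum is $O(e_l\sqrt{l-k})$. By (11) and the claim, all four terms tend to zero. ∎

## 3 The Role of the Constraint Sets

Throughout this section $\gamma=0$.

### 3.1 Polyhedra and Correlation Matrices

The following are the families in Examples 7 and 5 of [19].

**Example 1** *(Polyhedra).* Here $C_i=\{x:A_ix\le b_i\}$ for matrices $A_i$ and vectors $b_i$. Affine subspaces are included, and (A5) is not required.

**Example 2** *(Correlation matrices).* The space consists of the symmetric matrices of a fixed size, with the Frobenius norm. The two sets, in either order, are the positive semidefinite cone and the matrices with unit diagonal, as in Higham's algorithm [13].

**Theorem 7.** *Under (A1)–(A4), the scheme (1) tracks the ODE (3) in both examples. In Example 1, moreover, $\sum_k\|\Delta_k\|^2<\infty$ a.s.*

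*Proof. Polyhedra.* Stack the constraints as $Ax\le b$. Let $\Pi(y,b')$ be the projection of $y$ onto $\{Ax\le b'\}$, defined whenever this set is nonempty. The map $\Pi$ is globally Lipschitz [23]. Indeed, its domain is convex and is covered by finitely many polyhedra on which $\Pi$ is linear, one for each independent set of active rows that can carry the multipliers.

By (7), $x_k$ lies in each translate $C_i+x_k-x_k^i$, and $p_k^i$ is normal to that translate at $x_k$. Since $y_k-x_k=\sum_ip_k^i$, the point $x_k$ is the projection of $y_k$ onto the intersection of the translates. Thus $x_k=\Pi(y_k,b')$ with $\|b'-b\|\le Ce_k$. Hence $\|\Delta_k\|\le Ce_k$, with $C$ independent of $y_k$. Now (9) gives
$$g_{k+1}^2+e_{k+1}^2\le g_k^2+\tfrac12e_k^2+C\|u_k\|^2\qquad(k\ge1).$$
Summing and using (5), we get $\sum e_k^2<\infty$, and so $\sum\|\Delta_k\|^2<\infty$. Lemma 4(i) completes this case.

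*Correlation matrices.* By (4) and (6), $a_kR_{k+1}\to0$. So it suffices to prove (10) with $\theta=1$, and we may assume $e_k\le1/2$.

Let $X$ be the point produced by the projection onto the cone in sweep $k$, and let $-Z$ be its correction. Then $X,Z\succeq0$ and $ZX=0$. The other correction is normal to an affine set containing $S$, so
$$L_k(q)=\tfrac12\|x_k-q\|^2+\langle Z,q\rangle.$$
The diagonal entries of $X$ are within $e_k$ of $1$. Hence $\|X\|\le C$, and the matrix $D=\operatorname{diag}(X_{jj}^{-1/2})$ satisfies $\|D-I\|\le Ce_k$. The matrix $q=DXD$ belongs to $S$, and $\|x_k-q\|\le Ce_k$. Because $ZX=XZ=0$,
$$\langle Z,q\rangle=\langle Z,(D-I)X(D-I)\rangle\le Ce_k^2\operatorname{tr}Z.$$
Since $I\in S$ and $S$ is bounded,
$$\operatorname{tr}Z\le L_k(I)=\tfrac12g_k^2+\tfrac12\|y_k-I\|^2-\tfrac12\|y_k-P(y_k)\|^2\le\tfrac12g_k^2+CR_k.$$
Therefore $g_k^2\le2L_k(q)\le Ce_k^2(R_k+g_k^2)$. This gives (10) with $\theta=1$. ∎

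### 3.2 General Convex Sets

We now show that the condition $a_kt_k^2\to0$ cannot be weakened. The corrections in the example have total size of order $t_k$, and an oscillating input forces a fixed fraction of it to pass back and forth between two sets. Doing this in $1/a_k$ sweeps requires squared residuals of total size at least of order $a_kt_k^2$. If the scheme tracked the ODE, (9) would allow only $o(1)$ per unit time on average.

Write points of $\mathbb R^8$ as $(s,w,z,\tau,\xi,\zeta)\in\mathbb R^4\times\mathbb C^2$. Consider the circular cones
$$K_\pm=\{(s,w,z):\ z\ge0,\ \ 1\pm s\ge0,\ \ w^2\le2z(1\pm s)\}$$
and the compact convex sets
$$C_1=(K_+\times\mathbb R^5)\cap[-2,2]^8,\qquad C_2=(K_-\times\mathbb R^5)\cap[-2,2]^8.$$
Their interiors meet at $(0,0,1,0,0,0)$. Where $|s|<1$, every outward normal of $K_\pm$ has the form
$$\lambda\,(\mp v^2/2,\ v,\ -1),\qquad\lambda\ge0,\quad v=\frac w{1\pm s}.\tag{12}$$
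For $0\le\beta<1$ define, on the cube $[-2,2]^8$,
$$H_\beta=\Big(\tfrac18\operatorname{Re}(\xi^2),\ \ \tfrac12\tau,\ \ -1,\ \ -\tau^3,\ \ (\mathrm i|\xi|^2-\beta\tau^2)\xi,\ \ \mathrm is^2\zeta\Big),$$
and extend it to a Lipschitz field. Take $M_k\equiv0$. Then (A1) and (A3)–(A5) hold. The coordinates $\tau$ and $\xi$ generate the input to the cones, and the phase of $\zeta$ records the size of $s$.

**Theorem 8.** *Let $\{a_k\}$ satisfy (A2), and suppose that*
$$\limsup_k\,a_kt_k^{2-2\beta}>0.\tag{13}$$
*There is $\epsilon>0$ such that the following hold for the example above whenever $\|x_0\|<\epsilon$ and $\tau_0\xi_0\zeta_0\ne0$.*

*(i) Both (a) and (b) of Definition 1 fail.*

*(ii) If $\beta>0$, then $\{x_k\}$ has a limit point that is not an equilibrium. The projected iterates of the exact scheme, started from the same point, converge to an equilibrium.*

*In particular, a sequence satisfying (A2) guarantees tracking for all problems satisfying (A1) and (A3)–(A5) if and only if $a_kt_k^2\to0$.*

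*Proof.* The last assertion follows from Theorem 5 and part (i) with $\beta=0$. By the symmetry $(w,\tau)\mapsto(-w,-\tau)$ we may assume $\tau_0>0$.

*Step 1: the input.* As long as the last five real coordinates stay inside $[-2,2]$, the projections do not affect them. So
$$\tau_{k+1}=\tau_k(1-a_k\tau_k^2),\qquad\xi_{k+1}=\xi_k(1-\beta a_k\tau_k^2+\mathrm ia_k\omega_k),\qquad\zeta_{k+1}=\zeta_k(1+\mathrm ia_ks_k^2),$$
where $\xi_k=\sqrt{\omega_k}\,e^{\mathrm i\vartheta_k}$. Since $\sum a_k^2<\infty$ and $|s_k|\le2$, induction shows that for small $\epsilon$
$$0<\tau_k\le\tau_0,\qquad0<\omega_k\le2\omega_0,\qquad|\zeta_0|\le|\zeta_k|\le C|\zeta_0|<1.$$
The three recursions therefore hold for all $k$. Taylor expansion gives
$$\tau_{k+1}^{-2}-\tau_k^{-2}=2a_k+O(a_k^2),\qquad\log\frac{\omega_{k+1}}{\omega_k}=2\beta\log\frac{\tau_{k+1}}{\tau_k}+O(a_k^2),$$
$$\vartheta_{k+1}-\vartheta_k=a_k\omega_k\big(1+O(\epsilon^2a_k)\big).$$
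Hence $\tau_k\sim(2t_k)^{-1/2}$ and $\omega_k\sim c_0t_k^{-\beta}$ for some $c_0>0$.

Let $(\eta_k,b_k,-h_k)$ be the first three coordinates of $y_k$. By (2), $h_k=t_k-z_0$ and $b_k=w_0+\frac12\sum_{j<k}a_j\tau_j$. Also
$$\eta_{k+1}-\eta_k=\tfrac18a_k\omega_k\cos2\vartheta_k=\tfrac1{16}(\sin2\vartheta_{k+1}-\sin2\vartheta_k)+O(\epsilon^4a_k^2).$$
Thus, for small $\epsilon$ and some constant $\eta_*$,
$$h_k\sim t_k,\qquad b_k\sim\sqrt{t_k/2},\qquad\eta_k=\tfrac1{16}\sin2\vartheta_k+\eta_*+o(1),\qquad|\eta_k|\le\tfrac15.\tag{14}$$

*Step 2: the exact projection.* For large $k$ let $v_k>0$ solve $v(1+h_k+v^2/2)=b_k$, and put $\ell_k=h_k+v_k^2/2$. By (14), $v_k\sim(2t_k)^{-1/2}$ and $\ell_kv_k^2/2\to1/4$. Since $|\eta_k|\le1/5$, the numbers $\mu_\pm=\ell_k/2\mp\eta_k/v_k^2$ are eventually positive. Direct calculation gives
$$(\eta_k,b_k,-h_k)-(0,v_k,v_k^2/2)=\mu_+(-v_k^2/2,v_k,-1)+\mu_-(v_k^2/2,v_k,-1).$$
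The point $(0,v_k,v_k^2/2)$ is on the boundary of both cones, and the right side is a sum of outward normals there. So for large $k$,
$$P(y_k)=(0,\ v_k,\ v_k^2/2,\ \tau_k,\ \xi_k,\ \zeta_k).\tag{15}$$
Steps 1 and 2 apply equally to the exact scheme. For that scheme $s$ eventually vanishes, so $\zeta$ is eventually constant. If $\beta>0$, its projected iterates converge to a point $(0,0,0,0,0,\zeta_\infty)$. There $H_\beta=(0,0,-1,0,0,0)$, so this point is an equilibrium.

*Step 3: the one-sweep iterates.* We claim that
$$\limsup_N\ \frac1{t_N}\sum_{k\le N}a_ks_k^2>0.\tag{16}$$
Suppose not. By Cauchy–Schwarz, $\sum_{k\le N}a_k|s_k|=o(t_N)$. By (15) and $\tau_k\to0$,
$$\langle\Delta_k,H_\beta(x_k)\rangle\le|s_k|-z_k+o(1).$$
Sum the first inequality of (9), and recall that $z_k\ge0$ for $k\ge1$. We obtain
$$\sum_{k=1}^NE_k=o(t_N),\qquad\text{where }E_k\doteq e_k^2+a_k(s_k^2+z_k).\tag{17}$$

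By (13) we may let $N\to\infty$ along a subsequence on which $a_N\ge cT^{2\beta-2}$, where $T=t_N$. Consider the blocks of indices $\{k:j\pi\le\vartheta_k<(j+1)\pi\}$, $j\in\mathbb Z$, that lie entirely in the range $T/2\le t_k\le T$. In this range $\vartheta_{k+1}-\vartheta_k\asymp a_kT^{-\beta}$, which tends to zero. So there are $\asymp T^{1-\beta}$ blocks, and the sum of the $a_k$ over each is $\asymp T^\beta$.

By (17), some block $I$ satisfies $\sum_IE_k=o(T^\beta)$. It has at most $CT^\beta/a_N=O(T^{2-\beta})$ elements. By Cauchy–Schwarz, $\sum_Ie_k=o(T)$. Hence, by (7),
$$\|p_k^i-p_l^i\|=o(T)\qquad\text{uniformly for }k,l\in I,\ i=1,2.\tag{18}$$

Let $I'$ and $I''$ be the parts of $I$ on which $\sin2\vartheta_k\ge1/2$ and $\sin2\vartheta_k\le-1/2$, respectively. The sum of the $a_k$ over each is at least $cT^\beta$. So there are $k'\in I'$ and $k''\in I''$ at which $E_k=o(a_k)$.

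Let $k$ be either of these two indices. Then $s_k,z_k\to0$, and $w_k\to0$ because $x_k\in C_2$. By (4), $e_k=o(T^{-1/2})$. Thus $x_k^1$ and $x_k^2=x_k$ are interior to the cube, and their corrections have the form (12). Call the parameters $\lambda_+,v_+$ and $\lambda_-,v_-$. Since $\|x_k^1-x_k\|\le e_k$,
$$v_\pm=w_k(1+o(1))+o(T^{-1/2}).$$
The third and second coordinates of the identity $y_k=x_k+p_k^1+p_k^2$ read
$$\lambda_++\lambda_-=h_k+z_k\sim t_k,$$
$$b_k=w_k+\lambda_+v_++\lambda_-v_-=t_kw_k(1+o(1))+o(T^{1/2}).$$
By (14), $w_k\sim(2t_k)^{-1/2}$, and therefore $v_\pm\sim(2t_k)^{-1/2}$. The first coordinate now gives
$$\eta_k=s_k+\tfrac12(\lambda_-v_-^2-\lambda_+v_+^2)=\frac{\lambda_--\lambda_+}{4t_k}+o(1).$$
The numbers $-\lambda_\pm$ are coordinates of the corrections. By (18) they change by $o(T)$ between $k'$ and $k''$. Also $t_{k'}/t_{k''}\to1$, since $\beta<1$. Hence $\eta_{k'}-\eta_{k''}\to0$. But (14) gives $\eta_{k'}-\eta_{k''}\ge\frac1{16}-o(1)$. This contradiction proves (16).

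*Step 4: conclusion.* By (16), $s_k\not\to0$. So (a) fails, by (15). Moreover $\{x_k\}$ has a limit point with $s\ne0$ and $0<|\zeta|<1$. There the last component of $H_\beta$ is nonzero, while that of any normal to $S$ vanishes. This point is not an equilibrium, which together with Step 2 proves (ii).

Suppose that (b) held. By (15), the first coordinate of $P(Y^k(t))$ would tend to zero uniformly on $[t_k,t_k+1]$. The $\zeta$-coordinate of $Y^k$ would then vary by $o(1)$ on this interval, and by (b) so would $\zeta_l$. But $|\zeta_l|\ge|\zeta_0|$, and the argument of $\zeta_l$ increases in steps $\arctan(a_ls_l^2)$ that tend to zero. It would follow that
$$\sum_{l:\ t_k\le t_l\le t_k+1}a_ls_l^2\to0,$$
which contradicts (16). ∎

**Remark 9.** Let $a_k=(k+1)^{-\alpha}$ with $1/2<\alpha\le1$. Then $a_kt_k^2\to0$ exactly when $\alpha>2/3$. If $\alpha<2/3$, part (ii) applies for $0<\beta\le(2-3\alpha)/(2-2\alpha)$. If the same field is run with an exponent above $2/3$, from initial points as in Theorem 8, then Theorem 5 and (15) show that every limit point is an equilibrium.

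Finally, smaller steps cannot replace (A5).

**Proposition 10.** *For every sequence satisfying (A2) there are two intersecting compact convex sets in $\mathbb R^3$, a constant field and an initial point for which (a) fails without noise.*

*Proof.* Choose an even $C^2$ function $\phi$ with $\phi(0)=0$, such that $\phi''$ is positive and nondecreasing on $(0,\infty)$ and $\phi''(1/t_k)=1/k$ for $k\ge1$. Then $\phi'(1/t_k)\le1/k$ for large $k$. Since $\phi'$ is convex on $[0,\infty)$ and vanishes at $0$, we also have $\phi(v)\le\frac12v\phi'(v)$. Let $C_1,C_2$ be the sets
$$\Big\{(s,w,z)\in[-\tfrac12,\tfrac12]^3:\ \pm z\ge(1+s)\,\phi\Big(\frac w{1+s}\Big)\Big\}.$$
They are convex, and $S$ is a segment of the $s$-axis. Take $H\equiv(0,1,0)$ and $x_0=0$. Then $y_k=(0,t_k,0)$ and $P(y_k)=0$.

By (9), $\sum_{j\le k}e_j^2=O(t_k)=o(k)$. Hence $\|p_k^i\|=o(k)$ by (7), and $e_k\to0$ along a subsequence. Suppose $x_k\to0$. Along that subsequence $x_k^1$ and $x_k^2$ are eventually interior to the cube, so their corrections have the form
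$$\lambda_\pm\big(\phi(v_\pm)-v_\pm\phi'(v_\pm),\ \phi'(v_\pm),\ \mp1\big),\qquad0\le\lambda_\pm=o(k).$$
The second coordinate of $y_k=x_k+p_k^1+p_k^2$ shows that one of the two pairs $(\lambda,v)$ satisfies $\lambda\phi'(v)\ge t_k/3$. For this pair $\phi'(v)>1/k$, so $v>1/t_k$. The first coordinate gives
$$s_k=\sum_\pm\lambda_\pm\big(v_\pm\phi'(v_\pm)-\phi(v_\pm)\big)\ge\tfrac12\lambda v\phi'(v)\ge\tfrac16,$$
a contradiction. ∎

## 4 Conclusions

Keeping Dykstra's corrections turns projected SA into an approximate form of dual averaging. Under (A1)–(A5), one sweep per step always suffices exactly when $a_kt_k^2\to0$. Discounting the corrections by $1-\gamma a_k$ removes this restriction and needs no extra projections. Two questions remain open.

(i) *Gradient fields.* The field in Theorem 8 is not a gradient, and Theorem 6 requires strict monotonicity. We do not know the critical exponent for nonconvex stochastic gradient descent.

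(ii) *Other constraint sets.* For correlation matrices, diagonal scaling gives (10) with $\theta=1$. The two cones of Section 3.2, each defined by a $2\times2$ matrix inequality, admit no such bound. It would be useful to characterize the spectrahedral constraints that do.
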